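# How Fast May the Penalty Grow in Almost Surely Constrained Stochastic Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the convergence theorems for sequential proximal SGD can be improved. We consider feasible, strongly convex problems in $\mathbb R^n$ with an almost sure affine constraint, bounded constraint normals and a Lipschitz regularizer. The method uses step sizes $\eta_k$, penalty weights $\gamma_k\uparrow\infty$ and a fixed smoothing of the hinge, rescaled to width $\delta_k$.

If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then boundedness of $\gamma_k(\eta_k\gamma_k+\delta_k)$ implies almost sure convergence, without any constraint qualification. For the Huber and softplus penalties, one sample per step, and regular schedules (such as power laws with $\eta_k\gtrsim1/k$ and bounded $\eta_k\gamma_k+\delta_k$), this condition is also necessary. If it fails, the iterates are almost surely unbounded on a planar problem.

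In the same setting, take $\eta_k=2/(\mu k)$, where $\mu$ is the strong convexity constant, and $\delta_k=O(\gamma_k/k)$. The admissible weights are then exactly $\gamma_k=O(\sqrt k)$. For these weights and under a linear error bound, the known rate $O(\gamma_K^2/K)$ improves to $o(\gamma_K^2/K)$ on each problem, and to no smaller order common to all problems. Under an error bound of order $\theta>1$, the best exponent attainable with this step size is $1/(2\theta-1)$.

# 1 Introduction

## 1.1. Problem statement and objective

Many decisions must respect a constraint in every scenario, although the scenarios can only be sampled. A standard model is

$$
\begin{aligned}
&\min_{x\in\mathbb R^n}\ \{\,f(x):=\mathbb E F_\xi(x)+r(x)\,\}\\
&\text{s.t.}\quad v_\xi(x):=\langle a(\xi),x\rangle-b(\xi)\le0\quad\text{almost surely (a.s.),}
\end{aligned}\tag{P}
$$

where $\mathbb EF_\xi$ is smooth and $\mu$-strongly convex and $r$ is convex. We denote the feasible set by $\mathcal X$, the solution by $x^\star$ and the optimal value by $f^\star$.

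Since the projection onto $\mathcal X$ is unavailable, one replaces the constraint by a multiple of the hinge penalty $\pi(x):=\mathbb E\,v_\xi(x)_+$. Miri Lavasani [1], building on Nedić and Tatarenko [2], smooths this penalty, lets its weight tend to infinity, and takes one stochastic proximal gradient step per weight.

We study this method for smoothed penalties of the form $\delta\varphi(v/\delta)$. The two choices named in [1] have this form. The Huber penalty [2] has $\varphi(t)=(t+1)^2/4$ for $|t|\le1$ and $\varphi(t)=t_+$ otherwise. The softplus penalty [3] has $\varphi(t)=\log(1+e^t)$.

> **Algorithm 1** Sequential Proximal SGD ([1, Algorithm 2])
>
> **Require:** deterministic $x_1\in\mathbb R^n$ and positive sequences $(\eta_k)$, $(\gamma_k)$, $(\delta_k)$
>
> 1. **for** $k=1,2,\dots$ **do**
> 2. &emsp;Draw an independent copy $\xi_k$ of $\xi$
> 3. &emsp;$t_k\leftarrow\varphi'(v_{\xi_k}(x_k)/\delta_k)$
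> 4. &emsp;$x_{k+1}\leftarrow\operatorname{prox}_{\eta_kr}\big(x_k-\eta_k\nabla F_{\xi_k}(x_k)-\eta_k\gamma_kt_k\,a(\xi_k)\big)$
> 5. **end for**
> 6. **output at time $K$:** $\bar x_K:=S_K^{-1}\sum_{k\le K}\eta_k^{-1}x_k$, where $S_K:=\sum_{k\le K}\eta_k^{-1}$

Throughout, we write

$$
s_k:=\eta_k\gamma_k,\qquad w_k:=s_k+\delta_k,\qquad B_k:=\gamma_kw_k .
$$

In this notation, the almost sure convergence theorem [1, Theorem 3.8] requires $\sum\eta_k=\infty$ and $\sum\eta_kB_k<\infty$. The rate theorem [1, Theorem 3.12] uses $\eta_k=2/(\mu k)$, $\gamma_k\asymp\log^gk$ and $\delta_k=O(1/k)$, where $g>0$. It bounds the objective error by $O(B_K)=O(\log^{2g}K/K)$.

Both proofs use an error bound. We say that (P) has an *error bound of order* $\theta\ge1$ if, for some $\tau>0$,

$$
\pi(x)\ge\tau\min\{\operatorname{dist}(x,\mathcal X),\operatorname{dist}(x,\mathcal X)^\theta\}\qquad\text{for all }x\in\mathbb R^n.
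$$

The bound is *linear* if $\theta=1$. In [1, Lemma 3.3], a linear bound on compact sets is deduced from a positive density and a *Slater point*, that is, a point with $v_\xi(x)<0$ a.s. This implication fails: the constraint $x\le\xi$, with $\xi$ uniform on $[0,1]$, has $\pi(x)=x^2/2$ on $[0,1]$. We therefore treat Slater points and error bounds as separate hypotheses.

In a feasible problem, all sampled hinges vanish at a common point. One might therefore suspect that the terms involving $B_k$ are artifacts of the analysis. Our objective is to show exactly how much of them can be removed.

## 1.2. Contributions

All results use Assumption 1 in Chapter 3. It is more restrictive than [1] in requiring bounded normals, a Lipschitz regularizer and a fixed $\varphi$. The lower bounds also use Assumption 2 in Chapter 4, which requires $\varphi'(0)>0$ and a regular schedule. The Huber and softplus penalties with the schedule of [1, Theorem 3.12] satisfy it.

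1. **The exact condition for convergence.** If $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ and $\sup B_k<\infty$, then $x_k\to x^\star$ a.s. (Theorem 3.3). This includes $\eta_k\asymp\delta_k\asymp1/k$ with $\gamma_k=\sqrt k$, where the penalty step sizes $s_k$ are not square summable. If $\sup B_k=\infty$, the iterates are a.s. unbounded on a planar problem. That problem can be chosen to have either a Slater point or a linear error bound (Theorem 4.2).

2. **The exact limit of the rate theorem.** Let $\eta_k=2/(\mu k)$, $\gamma_k=O(\sqrt k)$ and $\delta_k=O(\gamma_k/k)$. Under a linear error bound, the expected error of $\bar x_K$ is $o(\gamma_K^2/K)$ (Theorem 3.5). No prescribed factor tending to zero can replace the little-$o$. Moreover, a single planar problem forces an error of order at least $B_K/\log^2\gamma_K$ for every regular schedule (Theorem 4.6). For the schedule of [1], that problem satisfies
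$$
c\,\frac{\log^{2g}K}{K(\log\log K)^2}\le\mathbb Ef(\bar x_K)-f^\star=o\Big(\frac{\log^{2g}K}{K}\Big).
$$

3. **The best exponent under weaker error bounds.** Under an error bound of order $\theta>1$, the method attains the rate $K^{-1/(2\theta-1)}$. On one problem in $\mathbb R^3$, no regular schedule satisfying the step size condition (3.5) attains a larger exponent (Theorem 4.7).

## 1.3. Related literature

The closest results are the upper bounds in [1] and, for finitely many constraints, in [2]. Li, Grigas and Atamtürk [3] obtain faster rates for finitely many constraints by variance reduction. Fercoq et al. [4] treat almost sure constraints with a quadratic penalty, assuming a square integrable multiplier. Random projection methods [5, 6] and hinge-proximal methods [7] take constraint steps that do not cross the sampled hyperplane. Our lower bounds do not concern such steps (see Remark 4.4).

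Oracle lower bounds for nonsmooth strongly convex optimization [8] are quadratic in the Lipschitz constant. Their hard instances vary with the horizon, so they do not describe one fixed feasible problem whose penalty weight grows. To our knowledge, neither the convergence threshold nor the fixed-problem lower bounds below were previously known.

Several ideas in the proofs have earlier sources. The decomposition of the constraints is a form of facial reduction [9], and a similar decomposition of finite data sets appears in [10]. The perceptron cycling theorem [11] shows that constant steps on finitely many violated homogeneous inequalities produce bounded iterates. Lemma 3.2 serves a related purpose for general distributions. The exponential drift estimate in Lemma 4.1 follows Hajek [12]. Drift of SGD along a set of minimizers is known in nonconvex learning with label noise [13].

## 1.4. Notation

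We write $t_+=\max(t,0)$ and $d_k=\|x_k-x^\star\|$. The expectation given $\xi_1,\dots,\xi_{k-1}$ is $\mathbb E_k$, and $\mathbb E(Y;A):=\mathbb E(Y\mathbf 1_A)$. The unit point mass at $t$ is $\iota_t$. Positive constants $c,C$ may change from line to line and never depend on $k$ or $K$. Finally,

$$
\operatorname{err}(x):=|f(x)-f^\star|+\operatorname{dist}(x,\mathcal X).
$$

# 2 Theory Background

## 2.1. Smoothed hinge functions

**Definition 2.1.** A *profile* is a convex differentiable function $\varphi:\mathbb R\to\mathbb R$ with $0\le\varphi(t)-t_+\le1$ for all $t$.

**Lemma 2.2.** Every profile satisfies $0\le\varphi'\le1$ and

$$
v\,\varphi'(v/\delta)\ge v_+-\delta\qquad(v\in\mathbb R,\ \delta>0).\tag{2.1}
$$

Moreover, $|t|\varphi'(t)\le1$ for $t\le0$, and $|t|\varphi'(t)\to0$ as $t\to-\infty$.

*Proof.* The convex functions $\varphi(t)$ and $\varphi(t)-t$ are bounded on the negative and the positive half-line, respectively. Hence $0\le\varphi'\le1$. Convexity gives $t\varphi'(t)\ge\varphi(t)-\varphi(0)\ge t_+-1$, which proves (2.1) and the bound for $t\le0$. For $t<0$, it also gives $|t|\varphi'(t)\le2(\varphi(t/2)-\varphi(t))$. This tends to zero because $\varphi$ has a finite limit at $-\infty$. □

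## 2.2. Facial reduction

The next lemma splits a distribution of homogeneous constraints into two parts. Constraints in the first part can be made slack by moving in suitable directions. Those in the second part surround the origin in a subspace.

**Lemma 2.3.** Let $a$ be a random vector in $\mathbb R^n$ with $\|a\|\le1$, and let $\Omega_0$ be an event. There are events $\Omega_0\supset\dots\supset\Omega_J$ with $J\le n$, a subspace $N$, unit vectors $z_0,\dots,z_{J-1}\in N^\perp$ and $\tau_0\in(0,1]$ such that:

1. For $j<J$, almost surely, $\langle a,z_j\rangle<0$ on $\Omega_j\setminus\Omega_{j+1}$ and $\langle a,z_j\rangle=0$ on $\Omega_{j+1}$.
2. Almost surely $a\in N$ on $\Omega_J$, and $\mathbb E(\langle a,y\rangle_+;\Omega_J)\ge\tau_0\|y\|$ for all $y\in N$.

*Proof.* Given $\Omega_j$, let $N_j$ be the smallest subspace containing $a$ a.s. on $\Omega_j$. If some unit vector $z_j\in N_j$ satisfies $\langle a,z_j\rangle\le0$ a.s. on $\Omega_j$, put $\Omega_{j+1}:=\Omega_j\cap\{\langle a,z_j\rangle=0\}$. Then $N_{j+1}\subset N_j\cap z_j^\perp$, so the construction stops at some $J\le n$.

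Put $N:=N_J$. The continuous function $y\mapsto\mathbb E(\langle a,y\rangle_+;\Omega_J)$ is positive on the unit sphere of $N$, and compactness gives $\tau_0$. If $N=\{0\}$, take $\tau_0=1$. □

# 3 Convergence of the Sequential Proximal SGD Method

The following assumption is in force for the rest of the paper.

**Assumption 1.**

1. The function $F_\xi$ is a.s. $L$-smooth, $\mathbb E\|\nabla F_\xi(0)\|^2<\infty$, and $\mathbb EF_\xi$ is finite and $\mu$-strongly convex.
2. The function $r:\mathbb R^n\to\mathbb R$ is convex and $L_r$-Lipschitz.
3. The maps $a,b$ are measurable, $\|a(\xi)\|\le1$ a.s., and $\mathcal X\ne\emptyset$.
4. The function $\varphi$ is a profile, and $(\gamma_k)$ is nondecreasing and unbounded.

By optimality, some $g^\star\in\partial f(x^\star)$ satisfies $\langle g^\star,x-x^\star\rangle\ge0$ on $\mathcal X$. Hence $f(x)-f^\star\ge-\|g^\star\|\operatorname{dist}(x,\mathcal X)$ for all $x$. With $\Gamma_0:=2\|g^\star\|+1$, we obtain the convex majorant

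$$
\operatorname{err}(x)\le f(x)-f^\star+\Gamma_0\operatorname{dist}(x,\mathcal X).\tag{3.1}
$$

We first separate the penalty step from the rest of an iteration. Define

$$
\begin{gathered}
x_k^+:=x_k-s_kt_ka(\xi_k),\qquad G_k:=\|\nabla F_{\xi_k}(x_k)\|+L_r,\\
Q_k(z):=\langle\nabla F_{\xi_k}(x_k),x_k-z\rangle+r(x_k)-r(z).
\end{gathered}
$$

Smoothness and strong convexity give

$$
\mathbb E_kG_k^2\le C(1+d_k^2),\qquad \mathbb E_kQ_k(z)\ge f(x_k)-f(z)+\tfrac\mu2\|x_k-z\|^2.\tag{3.2}
$$

**Lemma 3.1** (Objective step)**.** Let $z\in\mathbb R^n$, $M\ge0$ and $w\ge s_k$. Suppose that $V$ has a $2$-Lipschitz gradient and that $\|\nabla V(x)-2(x-z)\|\le2Mw$ for all $x$. Then

$$
V(x_{k+1})\le V(x_k^+)-2\eta_kQ_k(z)+(2M+6)\eta_kwG_k+5\eta_k^2G_k^2 .
$$

*Proof.* We have $x_{k+1}=x_k^+-\eta_kg$, where $g=\nabla F_{\xi_k}(x_k)+g_r$ and $g_r\in\partial r(x_{k+1})$. Since $\|g\|\le G_k$ and $\|\nabla V(x_k^+)-2(x_k-z)\|\le2(M+1)w$,

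$$
V(x_{k+1})\le V(x_k^+)-2\eta_k\langle g,x_k-z\rangle+2(M+1)\eta_kwG_k+\eta_k^2G_k^2 .
$$

Convexity and Lipschitz continuity of $r$ give

$$
\langle g_r,x_k-z\rangle\ge r(x_k)-r(z)-2L_r\|x_{k+1}-x_k\|.
$$

It remains to use $\|x_{k+1}-x_k\|\le w+\eta_kG_k$ and $L_r\le G_k$. □

## 3.1. Almost sure convergence

Expanding the square and applying (2.1) gives the usual estimate for the penalty step:

$$
\|x_k^+-z\|^2\le\|x_k-z\|^2-2s_k\big(v_{\xi_k}(x_k)_+-v_{\xi_k}(z)_+\big)+2s_kw_k .\tag{3.3}
$$

The last term equals $2\eta_kB_k$. If $B_k$ is merely bounded, it has the same order as the progress made by the objective step. We now modify the squared distance on the scale $w_k$ so that, in expectation, this term gets an arbitrarily small coefficient.

**Lemma 3.2** (Modified squared distance)**.** For every $\epsilon\in(0,1)$ there are constants $M,w_\epsilon>0$ and convex functions $V_w\ge0$, $w>0$, with $2$-Lipschitz gradients and the following properties.

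1. For all $x$, with $d=\|x-x^\star\|$,
$$
\begin{gathered}
\|\nabla V_w(x)-2(x-x^\star)\|\le2Mw,\qquad |V_w(x)-d^2|\le M^2w^2+2Mwd,\\
|\partial_wV_w(x)|\le2M^2w+6Md .
\end{gathered}
$$
2. There are measurable functions $Y_w(x,\xi)$ with $|Y_w|\le M$ such that a.s., for all $x$ and all $s,\delta\in(0,w]$,
$$
V_w\big(x-s\,\varphi'(v_\xi(x)/\delta)\,a(\xi)\big)\le V_w(x)-2\epsilon s\,v_\xi(x)_++sw\,Y_w(x,\xi).
$$
3. If $w\le w_\epsilon$, then $\mathbb EY_w(x,\xi)\le6\epsilon$ for all $x$.

*Proof.* Write $a=a(\xi)$, and let $\beta:=-v_\xi(x^\star)\ge0$ be the slack at the solution. Apply Lemma 2.3 with $\Omega_0=\{\beta=0\}$. We use the rescaled variables

$$
z=\frac{x-x^\star}w,\qquad s'=\frac sw\le1,\qquad v=\frac{v_\xi(x)}w=\langle a,z\rangle-\frac\beta w .
$$

Put $t=\varphi'(v_\xi(x)/\delta)$. Since $\delta\le w$, we have $tv\ge v_+-1$. We also have $t\le\varphi'(v)$ when $v\le0$.

*Step 1: Construction.* Let $\kappa:=\tau_0/2$, and choose $R>0$ with $4e^{-\kappa R}\le\epsilon$. Define $\psi$ on $[0,\infty)$ by

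$$
\psi(0)=\psi'(0)=0,\qquad\psi''(h)=2\min\{1,e^{\kappa(h-R)}\}.
$$

Since $\psi''$ is nondecreasing, $\psi'(h)/h\le\psi''(h)$. Thus $y\mapsto\psi(\|y\|)$ is convex and $C^2$, and its Hessian has norm at most $\psi''(\|y\|)\le2$. Furthermore, $0\le2h-\psi'(h)\le2R$.

Let $y$ be the projection of $z$ onto $N$. For a vector $c_0\in N^\perp$ to be chosen in Step 3, put

$$
\Phi(z):=\|z-y-c_0\|^2+\psi(\|y\|).
$$

Then $\Phi$ is convex with a $2$-Lipschitz gradient, and $\nabla\Phi(z)=2(z-c(z))$ with $\|c(z)-c_0\|\le R$. We shall bound $T:=\Phi(z-s'ta)-\Phi(z)$ by $s'\tilde Y$ for a bounded random variable $\tilde Y$ of small mean.

*Step 2: The event $\Omega_J$.* Here only $y$ changes, and $v=\langle a,y\rangle$. Put $h=\|y\|$. Taylor's formula, $tv\ge v_+-1$ and $\psi''(h+1)\le2\psi''(h)$ yield

$$
T\le-s'\frac{\psi'(h)}h\,tv+s'\psi''(h)\le s'\tilde Y,\qquad
\tilde Y:=-\psi'(\min\{h,R\})\,\langle a,y/h\rangle_++2\psi''(h).
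$$

For $h=0$, the terms containing $1/h$ are read as zero. We have $|\tilde Y|\le2R+4$. The definition of $\psi$ gives $\kappa\psi'(\min\{h,R\})=\psi''(h)-\psi''(0)$. Hence, by Lemma 2.3,

$$
\mathbb E(\tilde Y;\Omega_J)\le-\tau_0\psi'(\min\{h,R\})+2\psi''(h)=2\psi''(0)\le\epsilon .
$$

*Step 3: The complement of $\Omega_J$.* Let $\ell:=\beta/w-\langle a,c_0\rangle-R$. Then $\langle a,z-c(z)\rangle\ge v+\ell$, and smoothness of $\Phi$ gives

$$
T\le s't(1-2v-2\ell)\le s'\chi(\ell),\qquad
\chi(\ell):=\begin{cases}3+2(-\ell)_+,&\ell<1,\\[2pt] 2\sup_{u\le1/2-\ell}|u|\varphi'(u),&\ell\ge1.\end{cases}
$$

For $\ell<1$ we used $tv\ge-1$. For $\ell\ge1$, the expression $t(1-2v-2\ell)$ is positive only if $v<1/2-\ell$, and it is then at most $2|v|\varphi'(v)$. By Lemma 2.2, $\chi$ is nonincreasing and tends to zero at $+\infty$. We put $\tilde Y:=\chi(\ell)$ outside $\Omega_J$.

Choose $c_0=\sum_{j<J}m_jz_j$ with $m_j>0$. On $\Omega_j\setminus\Omega_{j+1}$,

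$$
\ell\ge\ell_j:=m_j|\langle a,z_j\rangle|-\sum_{i>j}m_i-R,\qquad\langle a,z_j\rangle\neq0 .
$$

By dominated convergence, we can choose $m_{J-1},\dots,m_0$, in this order, so that $\mathbb E(\chi(\ell_j);\Omega_j\setminus\Omega_{j+1})\le\epsilon/n$ for each $j$.

Outside $\Omega_0$ we have $\beta>0$ and $\ell\ge\beta/w-\|c_0\|-R$. Dominated convergence therefore gives $w_\epsilon>0$ such that $\mathbb E(\chi(\ell);\Omega_0^c)\le\epsilon$ for $w\le w_\epsilon$. Altogether, $\mathbb E\tilde Y\le3\epsilon$ for such $w$. Since $\ell\ge-\|c_0\|-R$, the variable $\tilde Y$ is bounded uniformly in $x$ and $w$.

*Step 4: Conclusion.* Since $\beta\ge0$, we have $\|z-s'ta\|^2-\|z\|^2\le s'(3-2v_+)$. Define

$$
W:=(1-\epsilon)\Phi+\epsilon\|\cdot\|^2,\qquad V_w(x):=w^2W(z),\qquad Y_w:=(1-\epsilon)\tilde Y+3\epsilon .
$$

Take $M\ge\|c_0\|+R$ large enough to bound $|Y_w|$. Properties 2 and 3 follow. Moreover, $\|\nabla W(z)-2z\|\le2M$ and $0\le W(0)\le M^2$, so $|W(z)-\|z\|^2|\le M^2+2M\|z\|$. These estimates and the identity $\partial_wV_w=w\,(2W(z)-\langle\nabla W(z),z\rangle)$ prove property 1. □

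**Theorem 3.3** (Almost sure convergence)**.** Let Assumption 1 hold. If $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ and $B:=\sup_kB_k<\infty$, then $x_k\to x^\star$ almost surely.

*Proof.* Fix $\epsilon\in(0,1)$. Constants in this proof may depend on $\epsilon$. The compact set $\{f\le f^\star-\epsilon\}$ does not meet $\mathcal X=\{\pi=0\}$. Hence there is $\Gamma>0$ with $f+\Gamma\pi\ge f^\star-\epsilon$ on $\mathbb R^n$.

The sequence $\hat w_k:=B/\gamma_k\ge w_k$ is nonincreasing, tends to zero, and satisfies $s_k\hat w_k=B\eta_k$. Put $P_k:=V_{\hat w_k}(x_k)$. We consider only $k$ so large that

$$
\hat w_k\le w_\epsilon,\qquad\epsilon\gamma_k\ge\Gamma,\qquad\tfrac12(1+d_k^2)\le1+P_k\le2(1+d_k^2).
$$

By Lemma 3.2, these conditions hold from a deterministic index on. Lemmas 3.1 and 3.2 give $P_{k+1}\le P_k-\eta_kZ_k+R_k$, where

$$
\begin{aligned}
Z_k&:=2Q_k(x^\star)+2\Gamma v_{\xi_k}(x_k)_+-BY_{\hat w_k}(x_k,\xi_k)-(2M+6)\hat w_kG_k,\\
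R_k&:=5\eta_k^2G_k^2+C(\hat w_k-\hat w_{k+1})(1+d_{k+1}).
\end{aligned}
$$

We have $|Q_k(x^\star)|\le G_kd_k$, $v_{\xi_k}(x_k)_+\le d_k$ and $d_{k+1}\le d_k+s_k+\eta_kG_k$. Together with (3.2), this yields

$$
\begin{gathered}
\mathbb E_kZ_k\ge\mu d_k^2-(2+6B)\epsilon-C\hat w_k(1+d_k),\\
\mathbb E_kZ_k^2\le C(1+P_k)^2,\qquad
\mathbb E_kR_k\le C(\eta_k^2+\hat w_k-\hat w_{k+1})(1+P_k).
\end{gathered}\tag{3.4}
$$

Let $U_k:=\log(1+P_k)$ and $H_k:=\mathbb E_kZ_k/(1+P_k)$. Concavity of the logarithm gives

$$
U_{k+1}\le U_k-\eta_kH_k+\Delta_k,\qquad\Delta_k:=\frac{R_k-\eta_k(Z_k-\mathbb E_kZ_k)}{1+P_k}.
$$

The series $\sum\Delta_k$ converges a.s. Indeed, by (3.4) it is the sum of a nonnegative series with finite mean and an $L^2$-bounded martingale.

Define $\lambda>0$ by $\mu\lambda^2=2(2+6B)\epsilon$. By (3.4), $|H_k|\le C$, and $H_k\ge c>0$ whenever $d_k\ge\lambda$ and $k$ is large. Since $U_k\ge0$ and $\sum\eta_k=\infty$, almost surely $d_j<\lambda$ for infinitely many $j$. If $j$ is the last such index not exceeding $k$, then

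$$
U_k\le U_j+C\eta_j+\sum_{i=j}^{k-1}\Delta_i\le\log(1+\lambda^2)+o(1)\qquad(k\to\infty).
$$

Thus $\limsup P_k\le\lambda^2$, and Lemma 3.2 gives $\limsup d_k\le\lambda$ a.s. Finally, let $\epsilon\to0$ along a sequence. □

## 3.2. Convergence rates in expectation

The weights in $\bar x_K$ are suited to step sizes with

$$
\eta_k^{-1}-\eta_{k-1}^{-1}\le\mu/2\qquad\text{for all large }k.\tag{3.5}
$$

Examples are $\eta_k=c/k$ with $c\ge2/\mu$, and $\eta_k=ck^{-q}$ with $0<q<1$. The next lemma is the telescoping estimate of [1, 2], stated for a comparison point that need not be feasible.

**Lemma 3.4** (Standard estimate)**.** If $\sup B_k<\infty$, then $\sup_k\mathbb Ed_k^2<\infty$. If (3.5) holds as well, then, uniformly in $K$ and in $z$ with $\|z-x^\star\|\le1$,

$$
\sum_{k\le K}\eta_k^{-1}\,\mathbb E\big(f(x_k)+\gamma_k\pi(x_k)-f(z)-\gamma_k\pi(z)\big)\le C\sum_{k\le K}\eta_k^{-1}B_k .
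$$

*Proof.* Denote the expectation in the $k$-th term by $e_k(z)$. Note that $\gamma_1\eta_k\le w_k=B_k/\gamma_k\to0$. Lemma 3.1 with $V=\|\cdot-z\|^2$, together with (3.2) and (3.3), gives

$$
\mathbb E\|x_{k+1}-z\|^2\le(1-\mu\eta_k)\mathbb E\|x_k-z\|^2-2\eta_ke_k(z)+2\eta_kB_k+C\eta_kw_k(1+\mathbb Ed_k^2).
$$

Since $e_k(x^\star)\ge\min f-f^\star$, all second moments are finite, and $\mathbb Ed_{k+1}^2\le(1-\mu\eta_k/2)\mathbb Ed_k^2+C\eta_k$ for large $k$. This proves the first claim. The last two terms in the display are therefore at most $C\eta_kB_k$.

For large $k$, (3.5) implies $\eta_k^{-2}(1-\mu\eta_k)\le(\eta_k^{-1}-\mu/2)^2\le\eta_{k-1}^{-2}$. We multiply the display by $\eta_k^{-2}$ and sum. The finitely many initial terms are absorbed into $C$. □

**Theorem 3.5** (Improved rate)**.** Let Assumption 1 hold, and let $\eta_k=2/(\mu k)$, $\gamma_k=O(\sqrt k)$ and $\delta_k=O(\gamma_k/k)$. If (P) has a linear error bound, then

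$$
\mathbb E\operatorname{err}(\bar x_K)=o(\gamma_K^2/K).
$$

*Proof.* Choose $A$ with $w_k\le\hat w_k:=A\gamma_k/k$ for all $k$. Put $\Gamma:=\Gamma_0/\tau$ and $e_k:=\mathbb E(f(x_k)+\Gamma\pi(x_k))-f^\star$. Fix $\epsilon\in(0,1)$, and let $P_k:=V_{\hat w_k}(x_k)$. Below, $C$ may depend on $\epsilon$, but $A$ does not.

By Lemma 3.4, $\mathbb Ed_k^2$ is bounded. Hence $|\mathbb EP_k-\mathbb Ed_k^2|\le C\hat w_k$. For large $k$ we have $\hat w_k\le w_\epsilon$ and $\epsilon\gamma_k\ge\Gamma$, so Lemmas 3.1 and 3.2 give

$$
\mathbb EV_{\hat w_k}(x_{k+1})\le(1-2/k)\,\mathbb EP_k-2\eta_ke_k+6\epsilon s_k\hat w_k+C\eta_k\hat w_k .
$$

Multiplying by $k^2$, we obtain

$$
\frac4\mu\,ke_k\le(k-1)^2\,\mathbb EP_k-k^2\,\mathbb EV_{\hat w_k}(x_{k+1})+\frac{12A}\mu\,\epsilon\gamma_k^2+C\gamma_k .
$$

For $k<K$, replacing $\mathbb EV_{\hat w_k}(x_{k+1})$ by $\mathbb EP_{k+1}$ changes the right side by at most $Ck^2|\hat w_{k+1}-\hat w_k|$. These changes are controlled by

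$$
\sum_{k<K}k^2|\hat w_{k+1}-\hat w_k|\le A\sum_{k<K}\big(k(\gamma_{k+1}-\gamma_k)+\gamma_k\big)\le2AK\gamma_K .
$$

Telescoping and $V_w\ge0$ now give $\sum_{k\le K}ke_k\le3A\epsilon K\gamma_K^2+CK\gamma_K$. By (3.1), the error bound and Jensen's inequality,

$$
\mathbb E\operatorname{err}(\bar x_K)\le6A\epsilon\,\frac{\gamma_K^2}K+C\,\frac{\gamma_K}K .
$$

The claim follows because $\gamma_K\to\infty$ and $\epsilon$ is arbitrary. □

**Remark 3.6** (Several rows)**.** Suppose that each sample contains $m$ rows of norm at most one, and that their penalties are averaged. Apply Lemma 3.2 to a uniformly chosen row. The penalty step is the average of $m$ single-row steps, and $V_w$ is convex. Hence property 2 holds with $v_+$ and $Y_w$ averaged over the rows. The same applies to (3.3), so Theorems 3.3 and 3.5 remain valid.

# 4 Lower Bounds

**Assumption 2.** We have $\varphi'(0)>0$, and the schedule is *regular*. This means that $(\eta_k)$ is nonincreasing and that there is $\Lambda\ge1$ such that, for all $k$,

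$$
k\eta_k\ge\Lambda^{-1},\qquad w_k\le\Lambda,\qquad
\frac{\eta_j}{\eta_k},\ \frac{\gamma_j}{\gamma_k},\ \frac{w_j}{w_k}\in[\Lambda^{-1},\Lambda]\quad\text{for }k/4\le j\le k .
$$

Regularity implies $\eta_k\to0$ and $\sum\eta_k=\infty$.

We now define the examples. Let $\nu\ne\iota_0$ be a probability measure on $[0,1]$ whose support contains $0$. Let $\rho\sim\nu$, and let $\sigma,\zeta$ be uniform signs, all independent. For $x=(u,y)\in\mathbb R^2$, consider

$$
\min_{u,y}\ \mathbb E\Big(\tfrac12(u-1)^2+\tfrac12(y-\zeta)^2\Big)
\quad\text{s.t.}\quad\rho u+\sigma\sqrt{1-\rho^2}\,y\le0\quad\text{a.s.}\tag{$\mathrm P_\nu$}
$$

This problem satisfies Assumption 1 with $r=0$ and $\mu=L=1$. We have

$$
\mathcal X=\{(u,0):u\le0\},\qquad x^\star=0,\qquad f(x)-f^\star=-u+\tfrac12\|x\|^2 .\tag{4.1}
$$

The data can be generated from a uniform variable on $[0,1]^3$. If $\nu(\{0\})=0$, then $(-1,0)$ is a Slater point, so $(\mathrm P_\nu)$ satisfies Assumptions 1–3 of [1].

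To obtain a linear error bound instead, define

$$
\nu_0:=\tfrac12\nu_{\log}+\tfrac14(\iota_0+\iota_1),\qquad\nu_{\log}([0,t]):=\frac1{\log(e/t)}\quad(0<t\le1).
$$

If $\nu\ge\frac12\nu_0$, the atoms at $0$ and $1$ give $\pi(x)\ge(u_++|y|)/16\ge\operatorname{dist}(x,\mathcal X)/16$.

## 4.1. Drift along the feasible set

On $(\mathrm P_\nu)$, Algorithm 1 reads

$$
\begin{aligned}
u_{k+1}&=u_k+\eta_k(1-u_k)-s_kt_k\rho_k,\\
y_{k+1}&=(1-\eta_k)y_k+\eta_k\zeta_k-s_kt_k\sigma_k\sqrt{1-\rho_k^2}.
\end{aligned}\tag{4.2}
$$

In (4.2) we also allow $\nu$ to have total mass less than one. With the remaining probability, both penalty terms are then omitted.

The idea is as follows. Because of overshooting and smoothing, the line $y=0$ is resolved only up to a distance of order $w_k$. At $u=-D$, the method therefore still reacts to constraints with $\rho\approx w_k/D$, although they are slack at $(-D,0)$. Each reaction moves the iterate to the left by about $s_kw_k/D$. If this happens with probability $p$, it balances the pull $\eta_k(1+D)$ of the objective when $D(1+D)\approx pB_k$.

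**Lemma 4.1** (Drift)**.** Let Assumption 2 hold. There are constants $c_1\in(0,1)$, $C_1\ge2$ and $K_0$, independent of $\nu$, with the following property. Call $(K,p)$ *admissible* if $K\ge K_0$, $0<p\le1$ and $p^2\gamma_K\ge C_1$. For such a pair, define $D>0$ by

$$
D(1+D)=c_1pB_K .
$$

Then there is $\alpha=\alpha(K,p)\in[\gamma_K^{-1},1/2]$, independent of $\nu$, such that

$$
\nu([0,\gamma_K^{-2}])\;\nu([\alpha/2,\alpha])\ge p\tag{4.3}
$$

implies

$$
\mathbb Eu_k\le-D/2\quad\text{and}\quad\mathbb P(u_k>-D/2)\le p\qquad\text{for }K/2\le k\le K .
$$

*Proof. Step 1: Constants.* Since $\varphi'$ is continuous and $\varphi'(0)>0$, there is $\omega\in(0,1]$ with $\varphi'(-\omega)\ge\omega$. Choose $K_0\ge24$ such that $\eta_j\le1$ for $j\ge K_0/4$. For these $j$ we have $u_{j+1}\le\max\{u_j,1\}$. For all $j$ we have $|u_{j+1}|\le(1+\eta_j)|u_j|+\eta_j+s_j$. Hence there is a deterministic $U\ge1$, independent of $\nu$, with $u_j\le U$ for all $j$.

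Write $\eta,\gamma,w$ for $\eta_K,\gamma_K,w_K$, and put

$$
\alpha:=\frac{\omega^2w}{16\Lambda D},\quad\kappa:=\frac{\omega\eta\gamma\alpha}{2\Lambda},\quad q:=\frac p{16},\quad\Delta:=3\Lambda\eta(1+D),\quad m:=\lfloor K/12\rfloor .
$$

The definition of $D$ gives

$$
q\kappa=\frac{\omega^3}{512\Lambda^2c_1}\,\eta(1+D).
$$

Choose $c_1\le\omega^2/(16\Lambda)$ so small that the fraction is at least $96\Lambda U$. Since $m\ge K/24$ and $K\eta\ge\Lambda^{-1}$, we obtain

$$
\Delta\le q\kappa/4,\qquad U+D\le mq\kappa/4 .\tag{4.4}
$$

From $D\le c_1\gamma w$ we get $\alpha\ge1/\gamma$. Distinguishing the cases $D\le1$ and $D>1$ gives

$$
\frac wD\le\max\Big\{\frac2{c_1p\gamma},\sqrt{\frac{2\Lambda}{c_1p\gamma}}\Big\}.
$$

As $1/(p\gamma)\le p/C_1$, it follows that $\alpha^2\le Cp/C_1$, with $C$ independent of $p$ and $C_1$. Also, $\kappa/D\le8\alpha^2/\omega$, and $p\log(96/p)$ is bounded on $(0,1]$. We can therefore choose $C_1$ so large that

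$$
\alpha\le1/2,\qquad\kappa\log(96/p)\le D/4 .\tag{4.5}
$$

*Step 2: Three consecutive iterations.* Let $K/4\le j\le K-3$. Let $A_j$ be the event that, for some $i\in\{j,j+1,j+2\}$, either $u_i<-D$ or $s_it_i\rho_i\ge\kappa$. We claim that $\mathbb E_j\mathbf 1_{A_j}\ge q$. At each of the three indices we may assume $u_i\ge-D$, since otherwise $A_j$ has already occurred.

Set $\operatorname{sgn}0:=1$. If $\rho_i\le1/2$ and $\sigma_i=\operatorname{sgn}y_i$, then

$$
v_{\xi_i}(x_i)\ge|y_i|/2-\rho_iD .\tag{4.6}
$$

Call the index $i$ *exposed* if $\max\{|y_i|,\delta_i\}\ge\omega w/(8\Lambda)$. Suppose that $i$ is exposed. With conditional probability $\frac12\nu([\alpha/2,\alpha])$ we draw $\rho_i\in[\alpha/2,\alpha]$ and $\sigma_i=\operatorname{sgn}y_i$. Then (4.6) gives

$$
v_{\xi_i}(x_i)+\omega\delta_i\ge\tfrac\omega2\max\{|y_i|,\delta_i\}-\alpha D\ge0 .
$$

Hence $t_i\ge\omega$. Since $s_i\ge\eta\gamma/\Lambda$, we conclude that $s_it_i\rho_i\ge\kappa$.

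It remains to reach an exposed index. The sign $\zeta_j$ is independent of the other terms in $y_{j+1}$. Thus $|y_{j+1}|\ge\eta_j$ with conditional probability at least $1/2$. Suppose that this happens and that $j+1$ is not exposed. Then

$$
s_{j+1}=w_{j+1}-\delta_{j+1}\ge\frac w{2\Lambda},\qquad|y_{j+1}|\ge\eta_{j+1}\ge\frac w{2\Lambda\gamma}.
$$

With conditional probability $\frac14\nu([0,\gamma^{-2}])$ we draw $\rho_{j+1}\le\gamma^{-2}\le\alpha/\gamma$ and $\sigma_{j+1}=-\zeta_{j+1}=\operatorname{sgn}y_{j+1}$. The right side of (4.6) is then nonnegative, so $t_{j+1}\ge\omega$. The last two terms in the update of $y$ have the same sign, and therefore

$$
|y_{j+2}|\ge\frac{\omega s_{j+1}}2-|y_{j+1}|\ge\frac{\omega w}{8\Lambda}.
$$

Thus $j+2$ is exposed. Multiplying the three conditional probabilities and using (4.3) proves the claim.

*Step 3: Exponential moments.* For $K/4\le i\le K$, the map $u\mapsto u+\eta_i(1-u)$ is nondecreasing. It moves any point $u\ge-D$ to the right by at most $\Delta/3$. The penalty term never moves $u$ to the right. Consequently,

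$$
u_{j+3}\le\max\{-D,\ u_j-\kappa\mathbf 1_{A_j}\}+\Delta .
$$

Put $H_j:=\exp((u_j+D)/\kappa)$. By Step 2 and (4.4),

$$
\mathbb E_jH_{j+3}\le e^{q/4}\big(1+(1-q/2)H_j\big)\le e^{q/4}+e^{-q/4}H_j .
$$

For $K/2\le k\le K$, we iterate this inequality $m$ times, starting at $k-3m\ge K/4$. By (4.4) and $q\le1/16$,

$$
\mathbb EH_k\le e^{(U+D)/\kappa-mq/4}+\frac{e^{q/4}}{1-e^{-q/4}}\le1+\frac5q\le\frac{96}p .
$$

Jensen's inequality and (4.5) give $\mathbb Eu_k\le-3D/4$. Markov's inequality and (4.5) give $\mathbb P(u_k>-D/2)\le(96/p)e^{-D/(2\kappa)}\le p$. □

## 4.2. Almost sure divergence

One measure can satisfy (4.3) at infinitely many times. Let $p_j:=4^{-j-2}$ for $j\ge1$, and let $K_1<K_2<\dots$ be such that every pair $(K_j,p_j)$ is admissible. Since $\gamma_k\to\infty$, this only requires each $K_j$ to be large enough. Define

$$
\nu_*:=\sum_{j\ge1}2^{-j-1}\big(\iota_{\alpha(K_j,p_j)}+\iota_{\gamma_{K_j}^{-2}}\big),\qquad\nu_{**}:=\tfrac12(\nu_*+\nu_0).\tag{4.7}
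$$

Both measures satisfy (4.3) for every pair $(K_j,p_j)$. The problem $(\mathrm P_{\nu_*})$ has a Slater point, and $(\mathrm P_{\nu_{**}})$ has a linear error bound.

**Theorem 4.2** (Divergence)**.** Let Assumptions 1 and 2 hold, and suppose that $\sup_kB_k=\infty$. For every $x_1\in\mathbb R^2$ there is a problem $(\mathrm P_\nu)$ with a Slater point on which $\sup_k\|x_k\|=\infty$ almost surely. There is also such a problem with a linear error bound in place of the Slater point.

*Proof.* In (4.7), choose $K_j$ so that, in addition, $c_1p_jB_{K_j}\ge j(j+1)$. Then $D\ge j$ for the pair $(K_j,p_j)$. For both measures, Lemma 4.1 gives $\mathbb P(u_{K_j}>-j/2)\le p_j$. By the Borel–Cantelli lemma, $u_{K_j}\to-\infty$ almost surely. □

Together with Theorem 3.3, this gives the announced characterization.

**Corollary 4.3** (Exact threshold)**.** Let the profile and the schedule satisfy Assumptions 1 and 2, and let $\sum\eta_k^2<\infty$. Then $x_k\to x^\star$ a.s. for every problem satisfying Assumption 1 and every initial point if and only if

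$$
\sup_k\ \gamma_k(\eta_k\gamma_k+\delta_k)<\infty .
$$

**Remark 4.4.** The hypothesis $\varphi'(0)>0$ cannot be omitted. Take $\varphi(0)=1/2$, $\varphi'(t)=\min\{t_+,1\}$ and $\delta_k=s_k$. For unit normals this is a truncated projection step, as in [7]. With $v=v_{\xi_k}(x_k)_+$ and $\gamma_k\ge2\Gamma$,

$$
\|x_k^+-x^\star\|^2\le d_k^2-\min\{v^2,s_kv\}\le d_k^2-2\Gamma\eta_kv+\Gamma^2\eta_k^2 .
$$

The proof of Theorem 3.3 then applies with $P_k=d_k^2$, $Z_k=2Q_k(x^\star)+2\Gamma v-6s_kG_k$ and $R_k=(5G_k^2+\Gamma^2)\eta_k^2$. It requires only $s_k\to0$ in place of $\sup B_k<\infty$.

## 4.3. Lower bounds in expectation

The drift always has the same direction, so averaging cannot remove it.

**Lemma 4.5** (Averaged iterates)**.** Let Assumption 2 hold, and let $\nu\ge\frac12\nu_0$. There is $c>0$ such that the following statements hold for all large $K$.

1. For $p=c/\log^2\gamma_K$, the pair $(K,p)$ is admissible and satisfies (4.3).
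2. For every admissible pair $(K,p)$ satisfying (4.3), the first coordinate of $\bar x_K$ satisfies $\mathbb E\bar u_K\le-D/(8\Lambda)$.

*Proof.* We have $\nu(\{0\})\ge1/8$. For $\alpha\in[\gamma_K^{-1},1/2]$ and large $K$,

$$
\nu([\alpha/2,\alpha])\ge\frac{\log2}{4\log(e/\alpha)\log(2e/\alpha)}\ge\frac c{\log^2\gamma_K}.
$$

Since $\gamma_K/\log^4\gamma_K\to\infty$, the first statement follows. By Lemma 4.1, it implies $\mathbb Eu_k\le0$ for all $k$ from some index $k_1$ on.

Regularity gives

$$
\frac K{2\Lambda\eta_K}\le\sum_{K/2\le k\le K}\eta_k^{-1}\le S_K\le\frac K{\eta_K}.\tag{4.8}
$$

We split the average at $k_1$ and $K/2$ and apply Lemma 4.1 to the last part. This yields $\mathbb E\bar u_K\le-D/(4\Lambda)+C\eta_K/K$. Admissibility implies $D(1+D)\ge c_1w_K$. Since $w_K\le\Lambda$, we get $D\ge cw_K\ge c\eta_K$, uniformly in $p$. The second statement follows. □

**Theorem 4.6** (Sharpness of the rate)**.** Let Assumptions 1 and 2 hold.

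1. On the problem $(\mathrm P_{\nu_0})$, which does not depend on the schedule, there is $c>0$ such that, for all large $K$,
$$
\mathbb Ef(\bar x_K)-f^\star\ge c\,\frac{B_K}{\log^2\gamma_K}.
$$
In particular, $K(\mathbb Ef(\bar x_K)-f^\star)\to\infty$.
2. For every positive sequence $\epsilon_K\to0$, there is a problem $(\mathrm P_\nu)$ with a linear error bound on which
$$
\limsup_{K\to\infty}\frac{\mathbb Ef(\bar x_K)-f^\star}{\epsilon_KB_K}=\infty .
$$

*Proof.* Whenever the second part of Lemma 4.5 applies, (4.1) and Jensen's inequality give

$$
\mathbb Ef(\bar x_K)-f^\star\ge\frac D{8\Lambda}+\frac{D^2}{128\Lambda^2}\ge\frac{c_1}{128\Lambda^2}\,pB_K .
$$

For the first claim, take $p=c/\log^2\gamma_K$ and note that $KB_K\ge\gamma_K^2/\Lambda$. For the second, use $\nu_{**}$ from (4.7), with $K_j$ so large that $\epsilon_{K_j}\le p_j/j$. The ratio at $K=K_j$ is then at least $cj$ for all large $j$. □

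## 4.4. Error bounds of higher order

Under a linear error bound, $\gamma_k$ may grow very slowly, so the drift costs little. Under a weaker error bound, a small weight leaves the iterates too far outside $\mathcal X$. The two effects together determine the exponent of the method.

**Theorem 4.7** (Best exponent)**.** Let Assumption 1 hold, let $\theta>1$, and put $\beta:=1/(2\theta-1)$.

1. If (P) has an error bound of order $\theta$, then the schedule $\eta_k=2/(\mu k)$, $\gamma_k=k^{(\theta-1)\beta}$, $\delta_k=1/k$ gives $\mathbb E\operatorname{err}(\bar x_K)=O(K^{-\beta})$.
2. There is a problem in $\mathbb R^3$ with an error bound of order $\theta$ such that, for every profile and schedule satisfying Assumption 2 and (3.5),
$$
\limsup_{K\to\infty}\ K^\beta\log^2K\cdot\mathbb E\operatorname{err}(\bar x_K)>0 .
$$

*Proof. Upper bound.* We have $B_k=O(k^{-\beta})$. Suppose that $\tau\gamma_k\ge\Gamma_0$. Then $\gamma_k\pi(x)\ge\Gamma_0\operatorname{dist}(x,\mathcal X)$ unless $\operatorname{dist}(x,\mathcal X)^{\theta-1}<\Gamma_0/(\tau\gamma_k)$. Hence, for all $x$,

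$$
\gamma_k\pi(x)\ge\Gamma_0\operatorname{dist}(x,\mathcal X)-Ck^{-\beta}.
$$

Lemma 3.4 with $z=x^\star$ now gives

$$
\sum_{k\le K}k\,\mathbb E\big(f(x_k)-f^\star+\Gamma_0\operatorname{dist}(x_k,\mathcal X)\big)\le CK^{2-\beta}.
$$

The claim follows from (3.1) and Jensen's inequality.

*Lower bound.* Add a coordinate $h$ to $(\mathrm P_{\nu_0})$, and add $\frac12(h-1)^2$ to the objective. With probability $1/2$, draw a constraint of $(\mathrm P_{\nu_0})$. Otherwise, draw the constraint $h\le T$, where $\mathbb P(T\le t)=t^{\theta-1}$ on $[0,1]$. The sign $\zeta$ remains independent of the constraint. Then $\mathcal X=\{u\le0,\ y=0,\ h\le0\}$, $x^\star=0$, and

$$
f(x)-f^\star=-u-h+\tfrac12\|x\|^2,\qquad\pi(x)\ge\frac{u_++|y|}{16}+\frac{\min\{h_+,h_+^\theta\}}{2\theta}.
$$

Thus the problem has an error bound of order $\theta$, and $\operatorname{err}(x)\ge-u$. The coordinates $(u_k,y_k)$ follow (4.2) with $\nu=\frac12\nu_0$. Lemma 4.5 therefore gives, for large $K$,

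$$
\mathbb E\operatorname{err}(\bar x_K)\ge c\min\{1,\ B_K/\log^2\gamma_K\}.
$$

Suppose that $\mathbb E\operatorname{err}(\bar x_K)=o(K^{-\beta}/\log^2K)$. Regularity gives $\gamma_K\le\Lambda^2K$, so $B_K=o(K^{-\beta})$. Consequently $\gamma_K^2\le\Lambda KB_K=o(K^{1-\beta})$. Since $1-\beta=2(\theta-1)\beta$, the numbers $h_K:=\gamma_K^{-1/(\theta-1)}$ satisfy $h_K\to0$ and $K^\beta h_K\to\infty$.

Take $z=(0,0,h_K)$. For large $K$ and all $k\le K$,

$$
f(z)-f^\star+\gamma_k\pi(z)\le-h_K+\frac{h_K^2}2+\frac{\gamma_Kh_K^\theta}{2\theta}\le-\frac{h_K}4 .
$$

Lemma 3.4, Jensen's inequality and (4.8) yield

$$
\mathbb Ef(\bar x_K)-f^\star\le-\frac{h_K}4+\frac CK\sum_{k\le K}B_k=-\frac{h_K}4+o(K^{-\beta}),
$$

where we used $\beta<1$. Hence $K^\beta\,\mathbb E\operatorname{err}(\bar x_K)\to\infty$, a contradiction. □

# 5 Summary and Outlook

For the Huber and softplus penalties with regular schedules, the quantity $B_k=\gamma_k(\eta_k\gamma_k+\delta_k)$ measures a real drift along the feasible set. Under Assumption 1 and with square summable step sizes, the condition $\sum\eta_kB_k<\infty$ can be weakened to $\sup B_k<\infty$, and no further. In the setting of Theorem 3.5, the rate $O(B_K)$ can be improved to $o(B_K)$, and no further.

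Several questions remain. Our examples have infinitely many constraints and feasible sets with empty interior. The lower bounds are proved for one sample per iteration, and we do not know whether growing minibatches change the threshold. We have not treated necessity for step sizes $\eta_k=o(1/k)$, extended-valued regularizers, or infeasible problems. Finally, Lemma 2.3 uses finite dimension, so our proof does not decide the endpoint $\gamma_k\asymp\sqrt k$ in Hilbert spaces.

# Bibliography

[1] Amir Miri Lavasani. *A Penalty Method for Almost Surely Constrained Stochastic Optimization*. Master thesis, Universität Hamburg, 2024.

[2] Angelia Nedić and Tatiana Tatarenko. Huber loss-based penalty approach to problems with linear constraints. *arXiv:2311.00874*, 2023.

[3] Meng Li, Paul Grigas, and Alper Atamtürk. New penalized stochastic gradient methods for linearly constrained strongly convex optimization. *Journal of Optimization Theory and Applications*, 205(2):29, 2025.

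[4] Olivier Fercoq, Ahmet Alacaoglu, Ion Necoara, and Volkan Cevher. Almost surely constrained convex optimization. In *International Conference on Machine Learning*, 2019.

[5] Angelia Nedić. Random algorithms for convex minimization problems. *Mathematical Programming*, 129:225–253, 2011.

[6] Mengdi Wang and Dimitri P. Bertsekas. Stochastic first-order methods with random constraint projection. *SIAM Journal on Optimization*, 26(1):681–717, 2016.

[7] Vaibhav Rajoriya, Prateek Priyaranjan Pradhan, and Ketan Rajawat. Hinge-proximal stochastic gradient methods for convex optimization with functional constraints. *arXiv:2512.13017*, 2025.

[8] Alekh Agarwal, Peter L. Bartlett, Pradeep Ravikumar, and Martin J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58(5):3235–3249, 2012.

[9] Jonathan M. Borwein and Henry Wolkowicz. Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society*, 30:369–380, 1981.

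[10] Ziwei Ji and Matus Telgarsky. The implicit bias of gradient descent on nonseparable data. In *Conference on Learning Theory*, 2019.

[11] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26:229–235, 1970.

[12] Bruce Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

[13] Guy Blanc, Neha Gupta, Gregory Valiant, and Paul Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. In *Conference on Learning Theory*, 2020.
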